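# Maximal Nearly Independent Sets Without Slack and Without Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranked $(\varepsilon,\delta)$-MaNIS, the primitive behind linear-work parallel set cover, makes two concessions. It leaves a slack $\delta$ between the overlap allowed to a chosen set and the overlap required of an unchosen one. It also compares each chosen set only with those ranked before it. We ask which concession parallelism needs.

The slack is not needed: we compute a ranked $(\varepsilon,0)$-MaNIS in $O(m)$ expected work and $O(\log^4 m)$ expected depth on an input with $m$ edges. The ranking is needed: for constants with $\varepsilon+\delta\le\sqrt\varepsilon/40$, the order-free version is P-hard under polylogarithmic-space reductions, so it is not in NC unless PSPACE = EXP. With weighted elements, the order-free problem is solvable in polynomial time for constants $\delta>2\sqrt\varepsilon-2\varepsilon$. For $\varepsilon+\delta\le\sqrt\varepsilon/40$, it is as hard as Sink-of-Verifiable-Line under quasi-polynomial reductions.

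**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**General Terms:** Algorithms, Theory

**Keywords:** Parallel algorithms, set cover, MaNIS, local search, P-hardness

## 1. INTRODUCTION

Parallel greedy algorithms for covering problems must select many sets at once without letting them overlap too much. Berger, Rompel, and Shor [BRS94] and Rajagopalan and Vazirani [RV98] gave selection procedures of this kind. Blelloch, Peng, and Tangwongsan [BPT11] (BPT) isolated the task as the *maximal nearly independent set* problem (MaNIS) and solved it in linear work. In its stronger, *ranked* form, the goal is a sequence of sets, each of which has at most an $\varepsilon+\delta$ fraction of its elements covered by its predecessors. Every set left out must have more than an $\varepsilon$ fraction covered. The BPT algorithm achieves $\delta=3\varepsilon$, and MaNIS has since been used in graph-processing libraries [DBS18] and in private algorithms [DL24].

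The analogy with maximal independent set is imperfect in two places. First, MaNIS has the slack $\delta$, which a sequential scan does not need. Second, independence in a graph is symmetric, whereas an early member of a ranked MaNIS may be covered completely by later ones. The symmetric requirement is that every chosen set overlap little with the union of *all* other chosen sets. We call this an *order-free* MaNIS. One always exists, even with $\delta=0$, and for fixed $\varepsilon$ local search finds it in polynomial time. It is therefore natural to ask whether either concession can be withdrawn in parallel. We know of no earlier study of this question.

**Our Contributions:** We show that the slack can be removed at no asymptotic cost in work, and that even a large slack does not make up for the ranking.

— *Ranked MaNIS without slack.* For every $\varepsilon\in[0,1)$, we compute a ranked $(\varepsilon,0)$-MaNIS in $O(m)$ expected work and $O(\log^4m)$ expected depth on a CRCW PRAM. The bounds do not depend on $\varepsilon$, and each set may have its own threshold (Theorem 4.1).

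— *Order-free MaNIS.* For rational constants with $\varepsilon+\delta\le\sqrt\varepsilon/40$, circuit evaluation reduces to order-free $(\varepsilon,\delta)$-MaNIS (Theorem 5.1). For small enough $\varepsilon$, this includes the BPT setting $\delta=3\varepsilon$, and indeed $\delta=C\varepsilon$ for any constant $C$. The reduction uses polylogarithmic space and has quasi-polynomial size. It excludes an NC algorithm unless PSPACE = EXP, but it does not give P-completeness under logspace reductions.

— *A threshold at $\sqrt\varepsilon$.* With element weights written in binary, order-free MaNIS has a polynomial-time algorithm for constants $\delta>2\sqrt\varepsilon-2\varepsilon$. For $\varepsilon+\delta\le\sqrt\varepsilon/40$, it has none unless Sink-of-Verifiable-Line is solvable in quasi-polynomial time (Theorems 6.1 and 6.2). Barring this, the critical slack for the weighted problem is $\Theta(\sqrt\varepsilon)$ as $\varepsilon\to0$.

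## 2. PRELIMINARIES AND NOTATION

The input is a bipartite graph $G=(A\cup B,E)$ with $m$ edges and no isolated vertices. We call the vertices of $A$ *sets* and those of $B$ *elements*, and we write $N(\cdot)$ for neighborhoods. Elements have positive weights $w$, all equal to 1 unless stated otherwise. For $a\in A$ and $J\subseteq A$, let

$$w(a)=w(N(a)),\qquad \mathsf{ov}_J(a)=w\big(N(a)\cap N(J\setminus\{a\})\big).$$

Our parallel algorithm uses prefix sums and semisorting. The latter groups $n$ items by key in $O(n)$ expected work and $O(\log n)$ expected depth [GSSB15]. Its analysis uses Harris's inequality [Har60]: two nonincreasing functions of independent bits are nonnegatively correlated.

*Quasi-polynomial* means $2^{\mathrm{polylog}}$. A function with quasi-polynomial output length is computable in polylogarithmic space if and only if it has uniform circuits of polylogarithmic depth and quasi-polynomial size [Bor77]. If all of P is in polylogarithmic space, then PSPACE = EXP by padding.

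We also need the low-degree test of Arora and Sudan, in its list-decoding form.

**Lemma 2.1 ([AS03])** *For every $\gamma>0$ there are constants $C$ and $L$ with the following property. Let $|\mathbb F|\ge(2Md)^C$ and $t:\mathbb F^M\to\mathbb F$. Then there are polynomials $Q_1,\dots,Q_L$ of total degree at most $d$ such that, however a univariate polynomial $P_\ell$ of degree at most $d$ is assigned to each line $\ell$,*

$$\Pr_{\ell,\ v\in\ell}\big[P_\ell(v)=t(v)\ \text{ and }\ t(v)\notin\{Q_1(v),\dots,Q_L(v)\}\big]\le\gamma .$$

## 3. ORDER-FREE MANIS

We first recall the ranked problem, allowing $\delta=0$. Throughout, $\varepsilon+\delta<1$.

**Definition 3.1 (Ranked MaNIS [BPT11])** *A collection $J\subseteq A$ is a* ranked $(\varepsilon,\delta)$-MaNIS *if it can be ordered as $s_1,\dots,s_k$ so that*

1. $\mathsf{ov}_{\{s_1,\dots,s_{i-1}\}}(s_i)\le(\varepsilon+\delta)\,w(s_i)$ *for all $i$, and*
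2. $\mathsf{ov}_J(a)>\varepsilon\,w(a)$ *for all $a\notin J$.*

Requiring every ordering to work gives the following.

**Definition 3.2 (Order-free MaNIS)** *A collection $J\subseteq A$ is an* order-free $(\varepsilon,\delta)$-MaNIS *if it is*

1. Nearly Independent: $\mathsf{ov}_J(a)\le(\varepsilon+\delta)\,w(a)$ *for all $a\in J$, and*
2. Maximal: $\mathsf{ov}_J(a)>\varepsilon\,w(a)$ *for all $a\notin J$.*

**Fact 3.3** *An order-free $(\varepsilon,0)$-MaNIS always exists. For unit weights and fixed rational $\varepsilon$, one can be found in polynomial time.*

PROOF. Repeatedly add a set that violates (2) or drop a set that violates (1). Additions do not decrease $w(N(J))-(1-\varepsilon)\sum_{a\in J}w(a)$, and drops increase it. With unit weights, each drop increases it by at least a constant. □

In a ranked $(\varepsilon,0)$-MaNIS we have $\sum_{a\in J}\mathsf{ov}_J(a)\le2\varepsilon\sum_{a\in J}w(a)$, because an element covered $r\ge2$ times contributes $r\le2(r-1)$ times its weight. When $\delta\gg\varepsilon$, therefore, almost all chosen sets (by weight) already satisfy (1). The difficulty lies in the few that remain.

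**Connection with previous work:** For $\varepsilon=\delta=0$, both definitions describe maximal matching in a hypergraph, for which Blelloch and Brady [BB25] give a linear-work algorithm. For positive thresholds, the selection procedures of [BRS94, RV98, BPT11] and of Dhulipala et al. [DDŁM24] all give up some slack.

When $\varepsilon=\frac12$ and each element lies in two sets, an order-free MaNIS with $\delta=0$ is a locally maximum cut. Schäffer and Yannakakis [SY91] showed that finding such a cut is P-complete for unit weights and PLS-complete in general. Anagnostides et al. [ABL+26] derive PLS-completeness for exact equilibria of a related game with submodular values. These results concern exact optima. Moreover, padding a cut instance with private elements to reach a smaller $\varepsilon$ leaves only a $2\varepsilon$ fraction of each set shared, so $J=A$ becomes a solution once $\delta\ge\varepsilon$. The range $\delta\gg\varepsilon$ needs a different construction.

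On the positive side, constant-factor approximate equilibria of weighted cut games can be found in polynomial time [BCK10, CJ23]. Bounded-degree potential problems take polylogarithmically many distributed rounds when local computation is free [BBd+25].

## 4. LINEAR-WORK RANKED MANIS WITHOUT SLACK

In this section all weights are 1. We prove the following theorem, which gives a ranked $(\varepsilon,0)$-MaNIS when $q(a)=\lceil(1-\varepsilon)\deg(a)\rceil$.

**Theorem 4.1** *Given $G$ and integer quotas $1\le q(a)\le\deg(a)$, one can compute a sequence of sets such that each member $a$ covers at least $q(a)$ new elements, and each nonmember $a$ is left with fewer than $q(a)$ uncovered elements. The algorithm takes $O(m)$ expected work and $O(\log^4m)$ expected depth on a* CRCW PRAM.

Let $d(a)$ be the current number of uncovered elements of $a$. An unchosen set is *live* if its *margin* $s(a)=d(a)-q(a)+1$ is positive. Each phase of Algorithm 4.1 uses half of a set's margin as temporary slack. By the end of the phase, the set has either been chosen or had its margin halved. The sampling rate rises on a fixed schedule, an idea we take from [DDŁM24].

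---

**Algorithm 4.1** `ExactMaNIS`

While some set is live, run the following phase.

1. For each live $a$, fix $h(a)=\lceil s(a)/2\rceil$. Call $a$ *active* until it is chosen or has lost $h(a)$ uncovered elements in this phase.
2. For $p=2^{-\lceil\log_2 2m\rceil},\dots,\frac14,\frac12,1$, run $C\log m$ rounds as follows:
   - Sample each active set independently with probability $p$.
   - Choose each sampled $a$ for which fewer than $h(a)$ uncovered elements lie in other sampled sets. Append the chosen sets to the output in any order.

---

A chosen set has lost at most $2(h(a)-1)\le s(a)-1$ elements since the phase began, counting those lost to sets of its own round. It therefore meets its quota, and the output is always correct.

**Running Time Analysis:** Fix a round. For an active set $a$ and a collection $R$ of active sets, define

$$\varphi_a(R)=\min\Big\{1,\ \frac{\#\text{ uncovered elements of }a\text{ in }N(R\setminus\{a\})}{h(a)}\Big\}.$$

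This function is monotone and submodular. Let $g_a(p)$ be its expectation when $R$ is sampled at rate $p$.

**Lemma 4.2** *For a large enough constant $C$, the following holds in any given phase with probability at least $1-m^{-3}$. At the start of every round, every active $a$ has $g_a(p)\le\frac12$, where $p$ is the current rate.*

PROOF. At the first rate, $g_a(p)\le mp\le\frac12$. For fixed $p$, the value $g_a(p)$ never increases during a phase, since the active sets and the uncovered elements only shrink. Also $g_a(2p)\le2g_a(p)$, since a sample at rate $2p$ splits into two samples at rate $p$. It therefore suffices to show that, if the invariant holds when rate $p$ begins, then all sets still active when that rate ends have $g_a(p)\le\frac14$.

Let $R$ be the sample of a round and $I\subseteq R$ the chosen sets. A sampled set $a'$ is rejected only if $\varphi_{a'}(R)=1$, so $\Pr[a'\in I\mid a'\in R]\ge\frac12$. Order the active sets arbitrarily, and let $R_{<a'}$ be the part of $R$ before $a'$. By submodularity,

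$$\varphi_a(I)\ge\sum_{a'}\mathbf 1_{\{a'\in I\}}\big(\varphi_a(R_{<a'}\cup\{a'\})-\varphi_a(R_{<a'})\big).$$

Given $a'\in R$, both factors are nonincreasing in the rest of the sample. Harris's inequality thus yields $\mathbf E[\varphi_a(I)]\ge\frac12g_a(p)$. (This is the contention-resolution argument of [CVZ14].)

As long as $g_a(p)>\frac14$, each round therefore has $\varphi_a(I)\ge\frac1{16}$ with probability at least $\frac1{16}$. Sixteen such rounds make $a$ inactive. A Chernoff bound and a union bound over sets and rates complete the proof. □

At rate $p=1$, the invariant implies that every active set is chosen. A successful phase thus halves the margin of every set that stays live. Hence $a$ takes part in $O(1+\log\deg(a))$ phases in expectation, and there are $O(\log^3m)$ rounds in expectation.

To obtain linear work, we avoid touching unsampled sets. At the start of a phase, and after each rejection, a set draws the next round in which it would be sampled. This takes constant time with precomputed alias tables of polylogarithmic size. Rounding their probabilities to $O(\log m)$ bits adds only $m^{-3}$ to the failure probability. Sets are grouped by round with a semisort, and a set that is inactive when its round arrives is skipped. The work then has three parts.

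- Each set costs $O(1)$ per phase, which totals $O(m)$.
- A sampled set costs $O(\deg(a))$, since we semisort the sampled edges by element to detect sharing. Under the invariant it is chosen with probability at least $\frac12$, so the expected total is $O(m)$.
- The edges of an element are scanned once, when it is covered, and are semisorted by set to update $d(\cdot)$. This totals $O(m)$.

Each round has polylogarithmic additional work and $O(\log m)$ expected depth. A failed phase costs $O(m\log^2m)$, which is negligible in expectation. This proves Theorem 4.1.

## 5. HARDNESS OF ORDER-FREE MANIS

We now show that the ranking cannot be removed in the same way.

**Theorem 5.1** *Fix rationals $\varepsilon>0$ and $\delta\ge0$ with $\varepsilon+\delta\le\sqrt\varepsilon/40$. From a Boolean circuit and its input, one can construct in polylogarithmic space an unweighted instance of quasi-polynomial size, together with a set $a^*$, with the following property. Every order-free $(\varepsilon,\delta)$-MaNIS contains $a^*$ if the circuit outputs 1, and none does otherwise.*

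An NC algorithm would therefore put P in polylogarithmic space. An RNC algorithm would give all of P randomized circuits of polylogarithmic depth and quasi-polynomial size.

Write $\Delta=\varepsilon+\delta$. The hypothesis gives $\Delta^2\le\varepsilon/1600$, and hence $\Delta\le1/1600$. We work with weighted elements and remove the weights at the end.

We first describe the idea. A gate is easy to simulate by a set much lighter than its inputs, but a deep circuit would then need exponential weights. We therefore need a way to copy information from light sets to heavy ones. The danger is that the heavy sets hold nonsense and overrule the light ones. We encode the information so that nonsense cannot be packed with density above $O(\Delta)$. To exclude a heavy set, the light sets need to cover only an $O(\Delta)$ fraction of it. The overlap they suffer in return is then $O(\Delta^2)$ on average. This is below $\varepsilon$, so maximality forces them into the solution.

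### 5.1 Views and Labels

Let $\Gamma$ be a 3-CNF formula on $s=2^n$ variables with exactly one satisfying assignment $y$. Let $\mathbb F$ be a prime field whose size is a sufficiently large polynomial in $n$, depending on $\varepsilon$ and $\delta$. Our encoding combines standard tools: linearization [She92] and curves through query points [ALM+98].

**Lemma 5.2** *There are $M,d,q=O(n)$, a polynomial $f^*:\mathbb F^M\to\mathbb F$ of degree at most $d$ whose values at $s$ fixed points are $y$, and a test for each $x\in\mathbb F^M$. The test reads $q$ points that depend on $x$ but not on $\Gamma$. The polynomial $f^*$ passes every test, and any other polynomial of degree at most $d$ passes at most a $4d/|\mathbb F|$ fraction of them.*

PROOF. Let $k=3n+3$, and write $z\in\mathbb F^k$ as $(a_1,a_2,a_3,o_1,o_2,o_3)$ with $a_i\in\mathbb F^n$. A Boolean $z$ names the clause "$y_{a_i}=o_i$ for some $i$." Let $\hat\Gamma$ be the multilinear extension of the indicator of the clauses of $\Gamma$. Define

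$$(L_jP)(z)=(1-z_j)\,P(z|_{z_j=0})+z_j\,P(z|_{z_j=1}).$$

Consider functions $Y,P_0,\dots,P_k,P'_0,\dots,P'_k$ on $\mathbb F^k$, and abbreviate $Y(a,0,\dots,0)$ as $Y(a)$. Impose the following identities for all $j\in[k]$:

$$\begin{gathered}Y(z)=Y(a_1),\qquad Y=L_jY,\qquad P_0=\hat\Gamma\cdot\prod_{i=1}^3(Y(a_i)-o_i),\qquad P'_0=Y(Y-1),\\ P_j=L_jP_{j-1},\qquad P'_j=L_jP'_{j-1},\qquad P_k=P'_k=0.\end{gathered}$$

The recurrences make $P_k$ and $P'_k$ the multilinear extensions of $P_0$ and $P'_0$ from the Boolean cube. The identities therefore force $Y$ to be the multilinear extension of $y$, and $Y$ determines the other functions. All of them have degree at most $2k$.

Combine the $2k+3$ functions into one function $f$ by Lagrange interpolation in an extra variable, and add the interpolation formula as a further identity. The resulting system has a unique solution $f^*$, of degree at most $d=4k+2$ in $M=k+1$ variables. The test at $x$ checks all identities at $x$, which involves $O(k)$ points, each an affine function of $x$. If $f\ne f^*$ has degree at most $d$, then some identity becomes a nonzero polynomial equation in $x$ of degree at most $4d$. The Schwartz–Zippel lemma finishes the proof. □

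Let $V=\mathbb F^M$, and fix distinct $\tau_0,\dots,\tau_q\in\mathbb F$. A *view* is a triple $u=(x,x_0,x')\in V^3$, and $U$ is the set of views. Let $x_1,\dots,x_q$ be the points read by the test at $x$, and let $\psi$ be the curve of degree at most $q$ with $\psi(\tau_j)=x_j$ for $0\le j\le q$. The view defines the surface

$$S_u(\tau,\lambda)=\psi(\tau)+\lambda x'.$$

A *slot* of $u$ is a triple $e=(u,\tau,\lambda)$ with $\tau\notin\{\tau_1,\dots,\tau_q\}$. We say that $e$ is *at* the point $v(e)=S_u(\tau,\lambda)$.

A *label* of $u$ is a polynomial $\sigma(\tau,\lambda)$, of degree at most $dq$ in $\tau$ and at most $d$ in $\lambda$, that takes equal values on slots at the same point. It is *accepted* if the values $\sigma(\tau_j,0)$, $j\in[q]$, pass the test at $x$. The label $f^*\circ S_u$ is *right*, and every other accepted label is *wrong*. Views, slots, and labels depend only on $s$. Two distinct labels of a view agree on an $O(dq/|\mathbb F|)$ fraction of its slots.

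**Lemma 5.3**

*(i) Every point has the same number of slots. For each $r:V\to[0,1]$, the average of $r(v(e))$ over the slots of a random view has mean $\mathbf E_v[r(v)]$ and variance at most $1/|\mathbb F|$.*

*(ii) For each $t:V\to\mathbb F$,*

$$\mathbf E_u\Big[\max_{\sigma\text{ wrong}}\ \Pr_{e\text{ slot of }u}\big[\sigma(e)=t(v(e))\big]\Big]\le\Delta^2 .$$

PROOF. (i) Fix $x$. Up to a shift, $S_u(\tau,\lambda)$ equals $c(\tau)x_0+\lambda x'$, where $c(\tau)\neq0$ is a Lagrange coefficient. This point is uniform. The points at $(\tau,\lambda)$ and $(\tau',\lambda')$ are independent unless $c(\tau)\lambda'=c(\tau')\lambda$, which holds for a $1/|\mathbb F|$ fraction of pairs.

(ii) Fix a maximizing label $\sigma_u$ for each view that has a wrong label; the other views contribute 0. Apply Lemma 2.1 to $t$ with $\gamma=\Delta^2/2$. For random $u$ and $\tau$, given $x'\neq0$, the line $\lambda\mapsto S_u(\tau,\lambda)$ is uniform, and $\sigma_u$ has degree at most $d$ on it. Agreements at points where $t(v)\notin\{Q_i(v)\}_i$ therefore contribute at most $\gamma+|\mathbb F|^{-M}$.

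Every other agreement is an agreement of $\sigma_u$ with some $Q_i\circ S_u$. If these two polynomials differ, they agree on an $O(dq/|\mathbb F|)$ fraction of slots. If they coincide, then $Q_i\ne f^*$ and $Q_i$ passes the test at $x$, which has probability at most $4d/|\mathbb F|$. The total is $\gamma+O(Ldq/|\mathbb F|)\le\Delta^2$. □

### 5.2 Ladders

A *ladder* has layers $1,\dots,H$, where layer $i$ has *scale* $W_i=2^i$. Each layer has one set $(u,\sigma)$ for every view $u$ and label $\sigma$. Let $\kappa=20\Delta$. The sets are made of the following elements.

— *Core.* Layer $i$ has an element $(v,h)$ for each point $v$ and each function $h$ from $\mathbb F$ to the slots at $v$. These elements have equal weights, totaling $|U|W_i$. The set $(u,\sigma)$ contains $(v,h)$ if $h(\sigma(e))=e$ for some slot $e$ of $u$ at $v$. These events are disjoint for different slots of $u$, so each set has core weight exactly $W_i$. This is Feige's partition system [Fei98].

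— *Links.* Between layers $i$ and $i+1$, there is an element $(e,e',g)$ for each pair of slots at a common point and each $g:\mathbb F\to\{0,1\}$. A set $(u,\sigma)$ of layer $i$ contains it if $e$ is a slot of $u$ and $g(\sigma(e))=1$. A set $(u,\sigma)$ of layer $i+1$ contains it if $e'$ is a slot of $u$ and $g(\sigma(e'))=0$. The weights are equal, and are scaled so that each set of either layer has weight $\kappa W_{i+1}$ in this link.

— *Controls.* Each set of layer $i$ has its own *veto* element of weight $3\Delta W_i$. The set is *vetoed* if a chosen set outside the ladder contains this element. Each set of the top layer may also have its own *port* elements, of total weight at most $\varepsilon W_H$. Only vetoes and ports are shared with sets outside the ladder.

Finally, private elements bring the weight of each set in layer $i$ to exactly $2W_i$. Thus a chosen set has overlap at most $2\Delta W_i$, and an unchosen set has overlap more than $2\varepsilon W_i$. In particular, vetoed sets are unchosen. The right sets of a ladder are pairwise disjoint, since they all assign the value $f^*(v)$ to slots at $v$.

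**Lemma 5.4** *Let $J$ be an order-free $(\varepsilon,\delta)$-MaNIS of an instance containing a ladder. Suppose that all sets with unaccepted labels are vetoed, all wrong sets of layer 1 are vetoed, and no right set is vetoed. Then in every layer, $J$ contains at least $|U|/2$ right sets and at most $72|U|/|\mathbb F|$ wrong sets.*

PROOF. Let $\rho_i|U|$ be the number of wrong sets chosen in layer $i$. Then $\rho_1=0$, and we put $\rho_0=\rho_{H+1}=0$. We rely on the following claim, which is proved below.

**Claim 5.5** *In each layer $i\ge2$, at most two sets of any view are chosen, and $\rho_i\le10\Delta$.*

We proceed up the ladder. Suppose that $\rho_{i-1},\rho_i\le72/|\mathbb F|\le\varepsilon/12$.

*Right sets of layer $i$ are forced in.* Outside its ports, a right set is overlapped only by wrong sets of layers $i-1$, $i$, and $i+1$. Those of layer $i+1$ meet it only in the link. Since right sets are disjoint, their total overlap outside the ports is at most

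$$\big(2\rho_{i-1}W_{i-1}+2\rho_iW_i+\rho_{i+1}\kappa W_{i+1}\big)|U|\le\Big(\frac\varepsilon4+400\Delta^2\Big)W_i|U|\le\frac\varepsilon2W_i|U|.$$

An unchosen right set needs overlap more than $\varepsilon W_i$ outside its ports. So at least half of the right sets are chosen.

*Wrong sets of layer $i+1$ are forced out.* Let $r(v)$ be the fraction of slots at $v$ whose view has its right set chosen in layer $i$. Then $\mathbf E_v[r(v)]\ge\frac12$. By Lemma 5.3(i) and Chebyshev's inequality, all but a $36/|\mathbb F|$ fraction of views have average $r$ at least $\frac13$ over their slots.

Let $(u,\sigma)$ be a wrong set of layer $i+1$ at such a view. It differs from $f^*$ on all but $\frac1{12}$ of the slots of $u$. At a slot $e'$ where it differs, the chosen right sets of layer $i$ cover an $r(v(e'))/2$ fraction of its link elements $(e,e',g)$. Its overlap is therefore at least

$$\tfrac12\big(\tfrac13-\tfrac1{12}\big)\kappa W_{i+1}=2.5\,\Delta W_{i+1},$$

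so it is not chosen. Each remaining view has at most two chosen sets, which gives $\rho_{i+1}\le72/|\mathbb F|$. □

*Proof of Claim 5.5:* In the link below layer $i$, all sets of one view lie in a region of weight $2\kappa W_i$. Each chosen one has private weight at least $(\kappa-2\Delta)W_i$ there. Since $3(\kappa-2\Delta)>2\kappa$, at most two are chosen. In particular, $\rho=\rho_i\le2$.

Let $p_{v,c}$ be the fraction of slots at $v$ to which some chosen wrong set of layer $i$ assigns the value $c$. Put $\lambda_v=\sum_cp_{v,c}$ and $\mu_v=\max_cp_{v,c}$. Then $\mathbf E_v[\lambda_v]\le\rho$. Applying Lemma 5.3(ii) with $t(v)=\arg\max_cp_{v,c}$ gives $\mathbf E_v[\mu_v]\le2\Delta^2$.

The values $h(c)$ are independent for a uniform $h$. So the fraction of core elements at $v$ that the chosen wrong sets miss is

$$\prod_c(1-p_{v,c})\ \ge\ \exp(-\lambda_v)-2\mu_v .$$

This inequality is trivial if $\mu_v>\frac12$. Otherwise $1-p\ge\exp(-p-p^2)$ bounds the product below by $\exp(-\lambda_v)(1-\lambda_v\mu_v)\ge\exp(-\lambda_v)-\mu_v$.

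By Jensen's inequality and $\exp(-\rho)\ge(1-\rho/2)^2$, the chosen wrong sets cover at most a $\rho-\rho^2/4+4\Delta^2$ fraction of the core. By near independence, they cover at least a $(1-2\Delta)\rho$ fraction. Hence $\rho^2/4\le2\Delta\rho+4\Delta^2$, which implies $\rho\le10\Delta$. ■

**Lemma 5.6** *Under the hypotheses of Lemma 5.4, the assignment $y$ can be computed from the chosen sets of the top layer in space $\mathrm{polylog}(s)$.*

PROOF. Define $r$ as above for the top layer, and let $\beta$ be the fraction of points with $r(v)<\frac14$. Consider the probability that a random slot is at such a point and that its view has its right set chosen. It is at most $\beta/4$. By Lemma 5.3(i), it is at least $\beta/2-|\mathbb F|^{-1/2}$. So $\beta\le4|\mathbb F|^{-1/2}$.

By Markov's inequality, chosen wrong sets occupy a quarter or more of the slots at only an $O(1/|\mathbb F|)$ fraction of points. Let $t(v)$ be the value that chosen sets assign to the most slots at $v$. Then $t=f^*$ on at least 98% of $V$.

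For any point $v$, at least 90% of the lines through $v$ have errors in at most 20% of their other points. On each such line, the nearest polynomial of degree at most $d$ is the restriction of $f^*$. A majority vote over the lines recovers $f^*(v)$. All enumerations range over objects of $\mathrm{polylog}(s)$ bits. □

### 5.3 Circuits and the Reduction

Ladders are connected by circuits of NOR gates with fan-in at most two. We use decreasing weights, as in [Kre90, SY91]. Let $\Lambda$ be a power of two that is at least the total number of gates divided by $\varepsilon$.

A gate of scale $W$ is a set of weight $W$. For each input, it shares a separate element of weight $W/4$ with the gate or top-layer set that it reads. An output gate may contain the veto element of one ladder set. The remaining weight is private. We require two conditions on the scales:

- A gate's scale is at least $\Lambda$ times smaller than the scale of anything it reads.
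- A gate's scale is at least $\Lambda$ times larger than the scale of a set it vetoes.

These conditions keep the ports within their budget. They also ensure that a gate's outgoing elements weigh at most $\varepsilon W$. If an input is chosen, the gate has overlap at least $W/4>\Delta W$, so it is unchosen. If no input is chosen, it has overlap at most $\varepsilon W$, so it is chosen. Thus every gate computes NOR in every solution.

*Proof of Theorem 5.1:* Number the gates of the given circuit $1,\dots,s$ in topological order, padding so that $s$ is a power of two. Let $\Gamma_i$ be a 3-CNF formula stating that the first $i$ gates are evaluated correctly and that the other variables are 0. It has a unique satisfying assignment $y^{(i)}$.

Build one ladder for each $i$. Constant gates veto the sets above layer 1 whose labels are not accepted for $\Gamma_i$. A *feed* circuit decodes $y^{(i-1)}$ from the top of ladder $i-1$ and evaluates gate $i$. It then computes $f^*$ for $\Gamma_i$, and vetoes exactly the sets of layer 1 that are not right. For $i=1$, the feed starts from the zero assignment. A last circuit decodes ladder $s$, and $a^*$ is the gate holding the given circuit's output bit.

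Each value of $f^*$ is an explicit sum of $\mathrm{poly}(s)$ terms. Together with Lemma 5.6, this shows that the feeds compute polylogarithmic-space functions. They therefore have quasi-polynomial size and depth $D=\mathrm{polylog}(s)$. A common ladder height $H=O(D\log\Lambda)=\mathrm{polylog}(s)$ leaves room for the scales of their gates. By induction on $i$, Lemma 5.4 applies to ladder $i$ in every solution, and that ladder decodes to $y^{(i)}$. Hence $a^*$ is chosen exactly when the circuit outputs 1.

Every set and element has a name of $\mathrm{polylog}(s)$ bits. The weights are quasi-polynomial and have a quasi-polynomial common denominator. Clear the denominator, and replace each element by as many unit-weight copies as its weight. Membership is computable from the names in polylogarithmic space, which completes the proof. ■

## 6. WEIGHTED ORDER-FREE MANIS

In this section, element weights are integers written in binary. A scan still finds a ranked MaNIS, but the local search of Fact 3.3 no longer has a polynomial bound. We show that $\sqrt\varepsilon$ is the scale of slack at which the order-free problem becomes tractable.

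### 6.1 Large Slack

**Theorem 6.1** *Fix rationals $\varepsilon>0$ and $\delta>2\sqrt\varepsilon-2\varepsilon$ with $\varepsilon+\delta<1$. A weighted order-free $(\varepsilon,\delta)$-MaNIS can be computed in polynomial time.*

We use the block scheme of Bhalgat et al. [BCK10] and Caragiannis et al. [CFGS11]. What is specific to MaNIS is Claim 6.3, which says that light sets cannot cause large changes among heavy ones.

Let $\alpha=1-\varepsilon-\delta$, so that the hypothesis reads $\delta^2>4\varepsilon\alpha$. Put $\theta=\alpha+\delta/2$, and fix a rational $0<\gamma<\delta/4$ with

$$(\delta/2-2\gamma)^2>(\alpha+\gamma)(\varepsilon+\gamma).\tag{1}$$

Let $\mathsf{gain}(a)=1-\mathsf{ov}_J(a)/w(a)$. We use two kinds of moves.

- A *tight* move adds a set of gain at least $\theta+\gamma$, or drops one of gain below $\theta-\gamma$.
- A *loose* move adds a set of gain at least $1-\varepsilon-\gamma$, or drops one of gain below $\alpha+\gamma$.

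Every loose move is also tight. Let $K$ be the constant of Claim 6.3, and let $\Lambda=(K+1)|A|/\gamma$.

---

**Algorithm 6.1** Weighted order-free MaNIS

Let $T_i=\Lambda^{1-i}\max_aw(a)$ and $A_i=\{a:T_{i+1}<w(a)\le T_i\}$. Start with $J=\emptyset$.

For $i=0,1,\dots$ up to the last nonempty block, make loose moves in $A_i$ and tight moves in $A_{i+1}$ until none is available.

---

The algorithm is complemented by the following lower bound, proved in Section 6.2. In *Sink-of-Verifiable-Line* (SVL), we are given a string $x_0$, an integer $T<2^k$, and circuits $\mathsf S$ and $\mathsf V$. Let $x_t=\mathsf S^t(x_0)$. We are promised that for all $t\le T$, $\mathsf V(x,t)=1$ exactly when $x=x_t$. The task is to find $x_T$. This is the problem through which Bitansky, Paneth, and Rosen [BPR15] base the hardness of PPAD on cryptographic assumptions.

**Theorem 6.2** *Fix rationals $\varepsilon>0$ and $\delta\ge0$ with $\varepsilon+\delta\le\sqrt\varepsilon/40$. Then SVL reduces to weighted order-free $(\varepsilon,\delta)$-MaNIS in quasi-polynomial time.*

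We first analyze the algorithm.

**Claim 6.3** *There is a constant $K$, depending only on $\varepsilon,\delta,\gamma$, such that the sets of $A_i$ whose status differs between the start and the end of phase $i$ have total weight at most $K|A|T_{i+1}$.*

PROOF. Let $J$ be the solution at the start of the phase. It contains no set of $A_{i+1}$ and admits no tight move in $A_i$. Let $J'$ be the solution at the end, with the sets of $A_{i+1}$ removed. Let $X$ and $Y$ be the total weights of the sets in $J'\setminus J$ and $J\setminus J'$, and put $Z=|A|T_{i+1}$.

Give each set a price per unit weight: $\alpha+\gamma$ in $A_i\cap J$, $1-\varepsilon-\gamma$ in $A_i\setminus J$, and $\theta$ in $A_{i+1}$. No move of the phase decreases covered weight minus total price. Therefore

$$w(N(J'))-w(N(J))\ge(1-\varepsilon-\gamma)X-(\alpha+\gamma)Y-Z.$$

Since $J$ admits no tight move in $A_i$, we have two upper bounds on the left side. Making the additions first shows that it is at most $(\theta+\gamma)X$. Making the drops first shows that it is at most $X-(\theta-\gamma)Y$. Rearranging,

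$$(\delta/2-2\gamma)X\le(\alpha+\gamma)Y+Z,\qquad(\delta/2-2\gamma)Y\le(\varepsilon+\gamma)X+Z.$$

By (1), these imply $X+Y=O(Z)$. □

*Proof of Theorem 6.1:* Each move in phase $i$ increases $w(N(J))-\theta\sum_{a\in J}w(a)$ by at least $\gamma T_{i+2}$. This quantity can change by only $O(|A|T_i)$ during the phase. So each phase has $O(|A|\Lambda^2/\gamma)$ moves, and there are polynomially many phases.

A set $a\in A_i$ has no loose move at the end of phase $i$, and it never moves again. By Claim 6.3, the sets whose final status differs from their status at that time have total weight at most $(K+1)|A|T_{i+2}=\gamma T_{i+1}<\gamma w(a)$. The final gain of $a$ is therefore at least $\alpha$ if it is chosen, and below $1-\varepsilon$ if it is not. These are the conditions of Definition 3.2. ■

### 6.2 Small Slack

*Proof of Theorem 6.2:* For $t>T$, redefine $x_t=x_T$. Let $\Gamma_t$ be the standard 3-CNF encoding of "$\mathsf V(x,\min\{t,T\})=1$," with a variable for each bit of $x$ and each gate. It has a unique satisfying assignment, which contains $x_t$.

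We build $k$ ladders, one for each bit of a counter. Ladder $i$ has a flag gate $b_i$ and works with the formula $\Gamma_{t_i}$, where

$$t_i=\sum_{j<i}b_j2^{k-j}+2^{k-i}.$$

There are three kinds of circuits.

— *Driver $i$* reads $b_1,\dots,b_{i-1}$. Above layer 1 of ladder $i$, it vetoes exactly the sets whose labels are not accepted for $\Gamma_{t_i}$.

— *Reader $i$* runs the decoder of Lemma 5.6 on the top of ladder $i$. It sets $b_i=1$ exactly when the result satisfies $\Gamma_{t_i}$.

— The *feed* computes $t^*=\sum_jb_j2^{k-j}$. It obtains $x_{t^*}$ from the last reader whose flag is 1, or uses $x_0$ if there is none. If some flag is 0, let $i$ be the last such index, so that $t_i=t^*+1$. The feed computes $x_{t^*+1}$ and the satisfying assignment of $\Gamma_{t_i}$. It then vetoes exactly the sets in layer 1 of ladder $i$ that are not right.

Assign decreasing scales in the following order: driver 1, the top of ladder 1, reader 1, driver 2, and so on through reader $k$, then the feed, and last the first layers of all ladders. This satisfies the conditions of Section 5.3. The circuits have quasi-polynomial size and polynomial depth. Hence the ladders have polynomial height, and the weights have polynomially many bits.

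In any solution, all gates are evaluated correctly. If some flag were 0, Lemmas 5.4 and 5.6 would apply to the last such ladder and make its flag 1, a contradiction. So $t^*=2^k-1\ge T$, and reader $k$ holds $x_T$. ■

## 7. CONCLUSION

Ranked MaNIS can be computed exactly in linear expected work and polylogarithmic expected depth. Without the ranking, the problem is P-hard under polylogarithmic-space reductions, even for a slack of order $\sqrt\varepsilon$. For the weighted problem, $\sqrt\varepsilon$ is also the scale at which polynomial time becomes possible, assuming that SVL has no quasi-polynomial algorithm.

Two questions remain open. One is whether the reductions can be made polynomial in size. The other is the parallel complexity of the unweighted problem for larger slack. Once $\delta>2\sqrt\varepsilon-2\varepsilon$, the inequalities in Claim 6.3 obstruct the amplification on which our ladders depend, but they do not by themselves give an RNC algorithm.
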